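# The Exact Cost of Replacing Temporal Specifications by Discounted Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal logic is a convenient language for control tasks, but most reinforcement learning (RL) algorithms with guarantees optimize discounted rewards. Alur, Bansal, Bastani and Jothimurugan proved that safety has no PAC-MDP algorithm and no robust step-wise reduction to discounted rewards. They asked whether a reduction becomes possible with unboundedly many steps per transition. We strengthen both impossibility results to an exact formula and answer this question negatively. Our learners may sample for as long as they wish, and may adaptively obtain exactly optimal policies for any finite discounted MDPs that they can simulate. For every ω-regular specification, the least worst-case loss in satisfaction probability is one of $0$, $1/e$, $1/\sqrt e$ and $1$, according to its position in the safety-progress hierarchy. A single step-wise reduction with resets attains this value, for any prescribed discount factor. For safety and reachability the value is $1/e$, and the best guaranteed probability of finding an $\varepsilon$-optimal policy is $(1+o(1))\varepsilon$ as $\varepsilon\to0$.

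## 1 Introduction

A controller for a stochastic system is often required to satisfy a temporal property, such as reaching a target without ever colliding with an obstacle. If the system is a known Markov Decision Process (MDP), a policy maximizing the probability of the property can be computed. If only a simulator is available, a common approach is to build a second MDP with discounted rewards, solve it by RL, and translate the resulting policy back.

Alur, Bansal, Bastani and Jothimurugan [1] formalized this approach and established two limits. Safety specifications have no PAC-MDP algorithm [1, Theorem 9]. They also have no robust reduction to discounted rewards in which each new transition uses at most one step of the original MDP [1, Theorem 8]. Two questions about discounted rewards were left open: whether a reduction can at least preserve optimal policies (part of Open Problem 2), and whether a robust reduction exists when a transition may use unboundedly many steps (Open Problem 3).

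In this paper, we study learners that combine the powers of learning algorithms and reductions. A learner may draw any number of samples, provided that it halts almost surely. It may also repeatedly construct a finite discounted MDP from the simulator and receive an exactly optimal policy for it. Such queries are sensitive to arbitrarily rare transitions. For instance, one query distinguishes the two MDPs used to prove [1, Theorem 9].

We determine how much satisfaction probability the best such learner loses in the worst case, and how likely it is to return an $\varepsilon$-optimal policy. The classification applies to what remains of the specification after the known label of the initial state.

| Specification | Examples | Least loss | Best success probability as $\varepsilon\to0$ |
|---|---|---|---|
| Finitary | $\bigcirc b$ | $0$ | $1$ |
| Other safety or guarantee properties | $\Box b$, $\Diamond b$ | $1/e$ | $(1+o(1))\varepsilon$ |
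| Other unions of a safety and a guarantee property | $\Box a\vee\Diamond b$ | $1/\sqrt e$ | $0$ |
| All other ω-regular properties | $\Box a\wedge\Diamond b$, $\Box\Diamond b$ | $1$ | $0$ |

The lower bounds imply the impossibility of PAC-MDP learning and settle both questions negatively, for every non-finitary specification. The upper bounds show that one step-wise reduction with resets already achieves the least loss. As in [1], all MDPs are finite, and a method must work whichever optimal policy it receives. Our reduction is very large and does not give a bound on sample complexity.

Section 2 fixes the model, and Section 3 classifies specifications and states the main theorems. Section 4 constructs the reduction. Section 5 proves the matching lower bounds, and Section 6 derives the consequences for PAC-MDP algorithms and robust reductions.

### Related Work

The closest strengthening of [1] is due to Yang, Littman and Carbin [18], who proved that an LTL formula is PAC-learnable exactly when it is finitary. They later gave sufficient conditions for general objectives [19]. Our result extends their impossibility theorem to stronger learners and splits its negative side into three classes. A related impossibility result for certificates appears in [2]. PAC guarantees become available with additional information about the MDP [3, 14, 16].

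The reductions in [5, 9] preserve optimality once a parameter exceeds a threshold depending on the unknown probabilities. Le et al. [11] gave a translation to limit-average reward machines without such a parameter, and an algorithm that converges in the limit; see also [13]. These results address Open Problems 1 and 4 of [1] and the limit-average part of Open Problem 2. To our knowledge, the two questions about discounted rewards have remained open.

Several ingredients come from earlier work. The hierarchy of properties is that of Manna and Pnueli [12], and its description by loops goes back to Wagner [17]. Our hard MDPs use lasso-shaped components as in [18]. Continuity of almost surely halting samplers is familiar from Bernoulli factories [10], and rational expressions for satisfaction probabilities from parametric model checking [8]. Our compactness argument parallels the separation of compact choice from zero testing in computable analysis [6]. Finally, the game that produces $1/e$ is the pricing game of Bergemann and Schlag [4]. We show that this game and a two-sided variant govern reductions to discounted rewards.

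## 2 Preliminaries

*Markov Decision Process.* Let $\Sigma$ be the power set of a finite set of propositions. A *skeleton* $K=(S,A,s_0,L)$ consists of finite sets of states and actions, an initial state and a labeling $L:S\to\Sigma$. Adding a transition probability function $P$ gives an MDP $\mathcal M_P$. The skeleton is known and $P$ is unknown.

Policies may be randomized and history dependent. Drawing one of finitely many policies at the start and then following it is equivalent to a single policy, obtained by conditioning the draw on the actions taken so far. This construction does not involve $P$. We use the facts that every finite MDP has a deterministic positional optimal policy for a discounted reward objective [15], and for a parity objective [7].

*Simulator.* The simulator provides $\mathtt{reset}()$, which returns to $s_0$, and $\mathtt{step}(a)$, which samples a transition from the current state. A *routine* calls these functions, makes random choices among countably many alternatives, and may halt with a result. We place no bound on its running time.

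The finite executions of a routine form a countable tree. The probability of each is a constant times a product of entries of $P$. This gives the following property.

**(C)** If $P_n\to P$ and a routine halts almost surely under $P$, then the distribution of its result under $P_n$ converges in total variation to that under $P$.

Indeed, finitely many halting executions carry all but an arbitrarily small part of the probability under $P$, and their probabilities are continuous.

*Sampling-based Reduction.* The unbounded reductions of [1, Open Problem 3] are described there informally. We make them precise as follows.

**Definition 1.** A *simulation* over $K$ consists of finite sets $\bar S,\bar A$, an initial state $\bar s_0$, a map $\beta:\bar S\to S$ with $\beta(\bar s_0)=s_0$, and a routine for each $(\bar s,\bar a)$. This routine starts with the simulator at $\beta(\bar s)$. If it halts, it returns a state $\bar s'$ with the simulator at $\beta(\bar s')$.

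The simulation is *well defined at $P$* if, under $P$, the routines at all reachable states halt almost surely. It then defines an MDP $\bar{\mathcal M}_P$, whose transitions at unreachable states are immaterial.

A *sampling-based reduction* for a specification assigns to each skeleton a simulation that is well defined at every $P$, a target specification, and a map $f$ from policies of the simulation to policies of $K$. None of these depends on $P$. The reduction is

- *step-wise* if each routine calls $\mathtt{step}$ at most once;
- *optimality preserving* if, for every $P$, the map $f$ sends optimal policies to optimal policies;
- *robust* if, for every $P$ and $\varepsilon>0$, there is an $\varepsilon'>0$ such that $f$ sends $\varepsilon'$-optimal policies to $\varepsilon$-optimal policies.

Here a policy is $\varepsilon$-optimal if its value is within $\varepsilon$ of the supremum. Robust reductions are optimality preserving. Routines may reset, as in the general form of the definition in [1, Section 4.2].

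## 3 Task Specification

A specification is an ω-regular language $\phi\subseteq\Sigma^\omega$; this includes every LTL specification. We write $J_P(\pi)$ for the probability that $L(s_0)L(s_1)\cdots\in\phi$ under policy $\pi$ in $\mathcal M_P$, and put $J_P^*=\sup_\pi J_P(\pi)$.

### 3.1 The Rank of a Specification

A language is a *safety* property if it is closed in the product topology of $\Sigma^\omega$, and a *guarantee* property if it is open. By compactness, it is both exactly when it is *finitary*, meaning that membership depends only on a prefix of fixed length.

**Definition 2.** The *rank* of a language is the least applicable value among the following: $0$ if it is finitary, $1$ if it is a safety or a guarantee property, $2$ if it is the union of a safety and a guarantee property, and $\infty$. Let
$$\kappa(\phi)=\max_{\ell\in\Sigma}\operatorname{rank}(\ell^{-1}\phi),\qquad \ell^{-1}\phi=\{x\in\Sigma^\omega\mid \ell x\in\phi\}.$$

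Thus $\kappa(\phi)=0$ exactly when $\phi$ is finitary.

Fix a deterministic parity automaton for a language $W$, with all states reachable. A *loop* is a state $q$ together with a nonempty word $y$ leading from $q$ to $q$. Its sign is $+$ if $y^\omega$ is accepted from $q$, and $-$ otherwise. The automaton has a given *pattern* of signs if there is a sequence of loops with these signs, each reachable from the preceding one. For a set $Y$ of automaton states, let $\mathrm{Reach}(Y)$ and $\mathrm{Stay}(Y)$ be the sets of words whose runs visit $Y$ and always remain in $Y$, respectively.

**Lemma 1.**

1. $W$ is a guarantee property iff the pattern $(+,-)$ is absent. In that case $W=\mathrm{Reach}(U)$ for some $U$.
2. $W$ is a safety property iff $(-,+)$ is absent. In that case $W=\mathrm{Stay}(B)$ for some $B$.
3. $W$ has rank at most $2$ iff $(-,+,-)$ is absent. In that case $W=\mathrm{Stay}(B)\cup\mathrm{Reach}(U)$ for some $B,U$.

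*Proof.* Every run contains arbitrarily late loops that visit exactly the states it visits infinitely often. These loops have sign $+$ iff the run is accepting.

Let $U$ be the set of states from which every word is accepted. Every state outside $U$ can reach a negative loop. Let $B$ be the set of states that can reach a positive loop based outside $U$. An accepting run that avoids $U$ stays in $B$, so
$$\mathrm{Reach}(U)\subseteq W\subseteq\mathrm{Stay}(B)\cup\mathrm{Reach}(U).$$
If $(+,-)$ is absent, then $B=\emptyset$ and $W=\mathrm{Reach}(U)$, which is open. A rejecting run that stays in $B$ yields the pattern $(-,+,-)$. If that pattern is absent, the second inclusion is therefore an equality, and $\mathrm{Stay}(B)$ is closed.

Conversely, $(+,-)$ gives rejected words $x_1y_1^nx_2y_2^\omega$ converging to an accepted word $x_1y_1^\omega$, so $W$ is not open. Now suppose that $(-,+,-)$ occurs and $W=C\cup O$ with $C$ closed and $O$ open. Each accepted word $x_1y_1^nx_2y_2^\omega$ ending in the middle loop is a limit of rejected words, so it lies in $C$. Then the rejected word $x_1y_1^\omega$ lies in $C$, a contradiction.

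This proves 1 and 3. Applying 1 to the complement gives 2. ∎

In particular, $\kappa(\phi)$ is computable.

### 3.2 Learning Algorithms

A *query* is a simulation together with transition rewards and a discount factor in $(0,1)$. Reward machines and state-dependent discount factors add nothing, by [1, Example 1 and Theorem 4]. An *answer* is a map $\bar S\to\bar A$. It is *correct at $P$* if the simulation is well defined at $P$ and the answer is an optimal policy of $\bar{\mathcal M}_P$.

**Definition 3.** A *learner* for $K$ is a routine that may also pose queries and that returns a policy of $K$. A *solver* $\sigma$ assigns an answer to each query node of the learner's execution tree. It is *correct at $P$* if every query reached with positive probability under $(P,\sigma)$ receives a correct answer. For every $P$, we require the following.

1. A query posed after a positive-probability execution with only correct answers is well defined at $P$.
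2. The learner halts almost surely with every solver that is correct at $P$.

By the first condition, a correct solver exists for every $P$. A reduction to discounted rewards gives a learner that poses one query and applies $f$ to the answer.

Let $\pi$ denote the output of a learner $\mathcal A$. With $\sigma$ ranging over solvers correct at $P$, define
$$\operatorname{loss}(\phi)=\sup_K\,\inf_{\mathcal A}\,\sup_{P,\sigma}\ \mathbb E\big[J_P^*-J_P(\pi)\big],$$
$$\operatorname{conf}_\varepsilon(\phi)=\inf_K\,\sup_{\mathcal A}\,\inf_{P,\sigma}\ \Pr\big[J_P(\pi)\ge J_P^*-\varepsilon\big].$$
We use the conventions $e^{-1/0}=0$ and $e^{-1/\infty}=1$.

**Theorem 1.** For every ω-regular specification $\phi$,
$$\operatorname{loss}(\phi)=e^{-1/\kappa(\phi)}.$$

**Theorem 2.** Let $\phi$ be ω-regular and $0<\varepsilon<1$.

1. $\operatorname{conf}_\varepsilon(\phi)=1$ iff $\varepsilon\ge e^{-1/\kappa(\phi)}$.
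2. If $\kappa(\phi)=1$, then $\dfrac{\varepsilon}{1+\varepsilon}\le\operatorname{conf}_\varepsilon(\phi)\le\dfrac{\varepsilon}{(1-\sqrt\varepsilon)^2}$.
3. If $\kappa(\phi)\ge2$ and $\varepsilon<1/2$, then $\operatorname{conf}_\varepsilon(\phi)=0$.

The proofs occupy the next two sections.

## 4 Reductions

**Theorem 3.** For every ω-regular $\phi$ and every $\gamma\in(0,1)$, there is a step-wise reduction with resets to $\gamma$-discounted rewards such that, for every $P$, the map $f$ sends every optimal policy to an $e^{-1/\kappa(\phi)}$-optimal policy.

Intuitively, a discounted task can order the transitions by their probabilities, although it cannot reveal where the zeros begin. This leaves a chain of possible supports. Along the chain, the probability of a safety property almost decreases and that of a guarantee property almost increases. The reduction chooses a mixture of policies that does reasonably well everywhere on the chain.

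Throughout this section, fix $K$ and let $W=L(s_0)^{-1}\phi$ have rank $r\le\kappa(\phi)$. Take a deterministic parity automaton for $W$ with state set $Q$, reading $L(s_1)L(s_2)\cdots$. Put
$$E=S\times A\times S,\qquad d=|E|,\qquad N=|S||Q|.$$
Let $\Pi_0$ be the finite set of policies given by maps $S\times Q\to A$. It contains an optimal policy for every $P$.

### 4.1 Sign Tests

Reset the simulator, choose $t$ uniformly from $\{0,\dots,|S|-1\}$, and take $t$ uniformly random actions. Let $\rho(s)$ be the probability of ending at $s$. It is positive exactly when $s$ is reachable. A *trial* for $g=(s,a,s')$ performs this experiment, takes action $a$, and succeeds if the last transition is $g$. Its success probability is
$$w_g=\rho(s)P(s,a,s').$$

Let $\mathcal H$ be a finite set of polynomials in $w=(w_g)_{g\in E}$ with rational coefficients. A sign vector $z\in\{\pm1\}^{\mathcal H}$ is *consistent* if $z_hh(w)\ge0$ for all $h\in\mathcal H$. When $h(w)=0$, either sign is allowed.

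**Lemma 2.** There is a step-wise query with discount factor $\gamma$ and action set $\{\pm1\}^{\mathcal H}$ such that, for every $P$, a policy is optimal iff its first action is almost surely consistent.

*Proof.* The simulation stores the first action $z$ and ignores later actions. For each monomial of each $h$, it runs one independent trial per factor and multiplies the success indicators. Combining these products with the coefficients of $h$ gives a random variable $Y_h$ with mean $h(w)$.

Each transition performs one random choice, reset or step. Idle transitions pad the experiment to a fixed length $H$. States record $z$ and the history of the experiment, so there are finitely many. The last transition pays $\sum_hz_hY_h$ and enters an absorbing state. All other rewards are zero. The value of a policy is thus
$$\gamma^H\,\mathbb E_z\Big[\sum_h z_hh(w)\Big],$$
and the sum is maximized exactly by the consistent vectors. ∎

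### 4.2 Truncated MDPs

Call $G\subseteq E$ *complete* if every state reachable from $s_0$ along $G$ has an outgoing transition in $G$ for every action. The support $G^*$ of $w$ is complete.

For a complete $G\subseteq G^*$, define $P^G$ by discarding the weights outside $G$ and normalizing each nonempty row $(s,a)$. Empty rows are unreachable and may be filled arbitrarily. Write $J^G=J_{P^G}$. Since $P^{G^*}$ agrees with $P$ at reachable states, $J^{G^*}=J_P$.

For every complete $G$ and every $\pi\in\Pi_0$, there are integer polynomials $\mathrm{num}_{G,\pi}$ and $\mathrm{den}_{G,\pi}$, independent of $P$, such that
$$J^G(\pi)=\frac{\mathrm{num}_{G,\pi}(w)}{\mathrm{den}_{G,\pi}(w)}\quad\text{and}\quad \mathrm{den}_{G,\pi}(w)>0\qquad\text{whenever }G\subseteq G^*. \tag{1}$$
To see this, note that $G$ and $\pi$ determine the reachable graph of the Markov chain on $S\times Q$. The value is the probability of reaching an accepting bottom strongly connected component, which solves a nonsingular linear system. Apply Cramer's rule, clear denominators, and multiply the numerator and denominator by the denominator.

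Fix $\eta>0$ with $1/\eta$ an integer, and let $\theta=\eta/(|S|N)$.

**Lemma 3.** Let $G\subseteq G'\subseteq G^*$ be complete and let $\alpha=\min_{g\in G}w_g$. Suppose that $w_g\le\theta\alpha^{N+1}$ for all $g\in G'\setminus G$. Then, for all $\pi\in\Pi_0$ and $Y\subseteq Q$,
$$\Pr\nolimits_\pi^{G'}[\mathrm{Reach}(Y)]\ge\Pr\nolimits_\pi^{G}[\mathrm{Reach}(Y)]-\eta,\qquad
\Pr\nolimits_\pi^{G'}[\mathrm{Stay}(Y)]\le\Pr\nolimits_\pi^{G}[\mathrm{Stay}(Y)]+\eta.$$

*Proof.* Each row of $w$ sums to at most $1$, so every transition in $G$ has probability at least $\alpha$ under $P^G$. In the chain on $S\times Q$ induced by $P^G$ and $\pi$, let $\tau$ be the first time at which $Y$ is visited or has become unreachable. From any state occupied before $\tau$, the chain visits $Y$ within $N$ steps with probability at least $\alpha^N$. Hence $\mathbb E\tau\le N\alpha^{-N}$.

Every row used by this chain has weight at least $\alpha$ in $G$ and weight at most $|S|\theta\alpha^{N+1}$ in $G'\setminus G$. The corresponding rows of $P^G$ and $P^{G'}$ are therefore within $|S|\theta\alpha^N$ in total variation. Couple the two chains step by step. They separate by time $\tau$ with probability at most $|S|\theta\alpha^N\,\mathbb E\tau\le\eta$. This gives the first inequality. The second follows by applying it to $Q\setminus Y$. ∎

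### 4.3 Mixing Policies along a Chain

Consider a table $T:\Pi_0\times\{1,\dots,m\}\to[0,1]$ with column maxima $V_j=\max_\pi T(\pi,j)$. For $\xi\ge0$, we distinguish three conditions, each quantified over all $\pi$ and all $i\le j\le k$:
$$\begin{aligned}
\text{(S)}\quad &T(\pi,j)\le T(\pi,i)+\xi,\\
\text{(G)}\quad &T(\pi,j)\le T(\pi,k)+\xi,\\
\text{(U)}\quad &T(\pi,j)\le T(\pi,i)+T(\pi,k)+\xi.
\end{aligned}$$

**Lemma 4.** Let $m\le d$. Suppose that $r=1$ and (S) or (G) holds, or that $r=2$ and (U) holds. Then there is a distribution $\mu$ on $\Pi_0$ such that, for every $j$,
$$V_j-\mathbb E_{\pi\sim\mu}T(\pi,j)\le c_{r,d}+\xi,\qquad\text{where } c_{r,d}=\Big(1-\frac1{r(d+1)}\Big)^{d+1}<e^{-1/r}.$$

*Proof.* Fix a distribution $\lambda$ on columns and put
$$y=r\max_\pi\mathbb E_{j\sim\lambda}T(\pi,j),\qquad V'_j=\max(V_j-\xi,0).$$
By the minimax theorem for finite games, it suffices to prove that $\mathbb E_\lambda V'-y/r\le c_{r,d}$ for every such $\lambda$.

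We first show that
$$\lambda(\{j\mid V'_j\ge v\})\le y/v\qquad\text{for all }v>0. \tag{2}$$
Call this set $Z$, and assume that it is nonempty. Under (S), a best policy for the last column in $Z$ has entry at least $v$ throughout $Z$, so $y\ge v\lambda(Z)$. Under (G), use the first column instead.

Under (U), choose $j\in Z$ so that the parts of $Z$ strictly before and strictly after $j$ each have mass at most $\lambda(Z)/2$. Let $\pi$ attain $V_j$, and put $u=\min_{i\le j}T(\pi,i)$ and $u'=\min_{k\ge j}T(\pi,k)$. Condition (U) gives $u+u'\ge v$. Divide the mass at $j$ between the two parts so that each has mass exactly $\lambda(Z)/2$. This shows that $y/2\ge(u+u')\lambda(Z)/2$, which proves (2).

If $y=0$, then (2) gives $\mathbb E_\lambda V'=0$ and we are done. If $0<y<1$, choose $y=v_0\le v_1\le\dots\le v_d\le1$ to include all values of $V'$ above $y$. By (2) and the inequality of arithmetic and geometric means,
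$$\mathbb E_\lambda V'\le y+\sum_{t=1}^d(v_t-v_{t-1})\frac y{v_t}
=y+y\Big(d-\sum_{t=1}^d\frac{v_{t-1}}{v_t}\Big)\le y+yd\,(1-y^{1/d}).$$
Hence $\mathbb E_\lambda V'-y/r\le\psi(y)$, where $\psi(y)=(d+1-1/r)y-dy^{1+1/d}$. If $y\ge1$, then $\mathbb E_\lambda V'-y/r\le1-1/r=\psi(1)$. The concave function $\psi$ is maximized at $y^{1/d}=1-1/(r(d+1))$, where it equals $c_{r,d}$. ∎

### 4.4 The Reduction

*Proof of Theorem 3.* If $r=\infty$, any reduction meets the bound. If $r=0$, membership in $W$ is decided by the first $H\ge1$ letters. Record these letters in the state, and pay $1$ on the $H$-th transition if they imply acceptance. This multiplies the value of every policy by $\gamma^{H-1}$, so it is a robust reduction.

Now let $r\in\{1,2\}$, and choose $\eta$ with $5\eta\le e^{-1/r}-c_{r,d}$. Apply Lemma 2 to the following polynomials:

- (i) $w_g-w_{g'}$, once for each unordered pair of distinct transitions;
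- (ii) $\theta w_g^{N+1}-w_{g'}$, for each ordered pair;
- (iii) $\mathrm{num}_{G,\pi}-k\eta\,\mathrm{den}_{G,\pi}$, for complete $G$, $\pi\in\Pi_0$ and integers $1\le k\le1/\eta$.

We decode each sign vector $z$ into a distribution on $\Pi_0$. The decoding uses only $z$ and is defined for every $z$. In its analysis we assume that $z$ is consistent.

*Step 1: order the transitions.* The signs for (i) declare a winner in each pair, whose weight is at least that of the loser. List the transitions as $g_1,\dots,g_d$ by nonincreasing number of wins. If $w_g>w_{g'}$, then $g$ beats $g'$ and everything that $g'$ beats. Hence $w_{g_1}\ge\dots\ge w_{g_d}$.

*Step 2: select possible supports.* Call $\{g_1,\dots,g_t\}$ a *cut* if it is complete and either $t=d$ or the sign for $\theta w_{g_t}^{N+1}-w_{g_{t+1}}$ is positive. List the cuts as $G_1\subset\dots\subset G_m$, where $1\le m\le d$.

The support $G^*$ is a complete initial segment of the order. If $G^*\ne E$, the polynomial tested at its boundary is strictly positive. Thus $G^*=G_{j^*}$ for some $j^*$. By the definition of a cut, Lemma 3 applies to $G_i\subset G_j$ whenever $i<j\le j^*$.

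*Step 3: tabulate values.* Let $T(\pi,j)$ be the largest $k\eta$ for which the sign of (iii) for $G_j,\pi,k$ is positive, or $0$ if there is none. By (1),
$$T(\pi,j)\le J^{G_j}(\pi)\le T(\pi,j)+\eta\qquad\text{for }j\le j^*. \tag{3}$$
We make no claim about later columns.

Put $\xi=4\eta$. If $W$ is a safety property, Lemmas 1 and 3 and inequality (3) show that the first $j^*$ columns satisfy (S). If it is a guarantee property, they satisfy (G). If $r=2$, write $W=\mathrm{Stay}(B)\cup\mathrm{Reach}(U)$. For $i\le j\le k\le j^*$,
$$\begin{aligned}
T(\pi,j)&\le\Pr\nolimits_\pi^{G_j}[\mathrm{Stay}(B)]+\Pr\nolimits_\pi^{G_j}[\mathrm{Reach}(U)]\\
&\le\Pr\nolimits_\pi^{G_i}[\mathrm{Stay}(B)]+\Pr\nolimits_\pi^{G_k}[\mathrm{Reach}(U)]+2\eta\\
&\le T(\pi,i)+T(\pi,k)+4\eta,
\end{aligned}$$
so they satisfy (U).

*Step 4: mix.* Keep the longest initial block of columns satisfying the condition appropriate to $W$. This block contains column $j^*$. Let $\mu_z$ be a distribution given by Lemma 4 for the block; it can be computed by linear programming. Since $\Pi_0$ contains an optimal policy, (3) gives
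$$J_P^*\le V_{j^*}+\eta\le\mathbb E_{\pi\sim\mu_z}J_P(\pi)+c_{r,d}+5\eta\le\mathbb E_{\pi\sim\mu_z}J_P(\pi)+e^{-1/r}.$$

Finally, let $f(\bar\pi)$ draw $z$ as the first action of $\bar\pi$, draw $\pi$ from $\mu_z$, and follow $\pi$. If $\bar\pi$ is optimal, then $z$ is almost surely consistent, and the last inequality proves the theorem. ∎

The same table gives smaller errors with a fixed positive probability.

**Lemma 5.** If $\kappa(\phi)=1$, then $\operatorname{conf}_\varepsilon(\phi)\ge\varepsilon/(1+\varepsilon)$.

*Proof.* Skeletons with $r=0$ are solved exactly, so let $r=1$. Put $M=\lfloor1/\varepsilon\rfloor+1$ and build the block of Step 4 with $5\eta\le\varepsilon-1/M$. Partition $[0,1]$ into $M$ intervals of length $1/M$. For each interval containing some $V_j$, select the last such column under (S), or the first under (G), and list a policy attaining its maximum.

The policy $\pi$ listed for the interval containing $V_{j^*}$ satisfies
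$$J_P(\pi)\ge T(\pi,j^*)\ge V_{j^*}-1/M-4\eta\ge J_P^*-\varepsilon.$$
A uniform choice from the list succeeds with probability at least $1/M\ge\varepsilon/(1+\varepsilon)$. ∎

**Open Problem 1.** Can the bounds of Theorem 3 be attained by a simulation of size polynomial in the skeleton and the automaton?

## 5 Reinforcement Learning from ω-Regular Specifications

We now show that further samples, adaptive queries and unbounded routines cannot improve on Theorem 3.

For intuition, consider a safety task with two actions. The first leads to a safe state that fails with probability $\delta$ at every step. The second leads to a safe or an unsafe sink with equal probability. The second action is optimal for every $\delta>0$, and the first is optimal for $\delta=0$. However, an answer that is correct for arbitrarily small positive $\delta$ is also correct at $\delta=0$. We extend this observation to entire learners and to many successive perturbations.

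### 5.1 A Compactness Lemma

**Lemma 6.** Fix a learner for $K$. Let $X_1,\dots,X_m$ be nonempty sets of transition functions such that $X_j\subseteq\overline{X_{j+1}}$ for $j<m$. There is a distribution $\mu$ on policies with the following property. For every $j$, the output distribution can be made arbitrarily close to $\mu$ in total variation by choosing $P\in X_j$ and a solver correct at $P$.

*Proof.* There are countably many query nodes, each with finitely many answers. Solvers therefore form a compact metrizable space under pointwise convergence. Let $\Gamma$ be the set of pairs $(P,\sigma)$ with $\sigma$ correct at $P$.

*The set $\Gamma$ is closed.* Suppose that $(P_n,\sigma_n)\in\Gamma$ converge to $(P,\sigma)$. We show by induction on depth that each query reached with positive probability under $(P,\sigma)$ is answered correctly. The earlier answers are correct by induction, so the query is well defined at $P$.

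For large $n$, the solvers $\sigma_n$ and $\sigma$ agree at this node and its ancestors, and the node has positive probability under $(P_n,\sigma_n)$. Its answer is therefore optimal in $\bar{\mathcal M}_{P_n}$. By (C), the transition probabilities converge at every state reachable in $\bar{\mathcal M}_P$. So, under any fixed policy, the distribution of any fixed number of transitions converges. Discounted tails are uniformly small, and hence the value of that policy converges. The inequalities expressing optimality of the answer pass to the limit.

*The output distribution is continuous on $\Gamma$.* Under $(P,\sigma)\in\Gamma$, finitely many halting executions carry all but an arbitrarily small part of the probability. These involve finitely many query nodes, on which nearby solvers agree with $\sigma$. Their probabilities are then continuous in $P$. This gives continuity in total variation.

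Now let $\Gamma_m=\{(P,\sigma)\in\Gamma\mid P\in X_m\}$, and for $j<m$ let
$$\Gamma_j=\{(P,\sigma)\in\overline{\Gamma_{j+1}}\mid P\in X_j\}.$$
All these sets lie in $\Gamma$. By downward induction, $\Gamma_j$ projects onto $X_j$. Indeed, given $P\in X_j$, choose $(P_n,\sigma_n)\in\Gamma_{j+1}$ with $P_n\to P$, and pass to a convergent subsequence of solvers.

In particular, $\Gamma_1$ contains a point, and this point lies in the closure of every $\Gamma_j$. Take $\mu$ to be its output distribution. ∎

### 5.2 A Family of Hard MDPs

Suppose that $r=\kappa(\phi)\ge1$. Label $s_0$ by a letter $\ell$ for which $W=\ell^{-1}\phi$ has rank $r$.

Take a pattern for $W$ with loop words $y_1,\dots,y_k$. Let $x_1$ lead from the initial automaton state to the first loop, and let $x_{t+1}$ lead from the $t$-th loop to the next. Appending a copy of $y_t$ to $x_t$, we may assume that $x_t$ is nonempty.

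The corresponding *component* has a path labeled $x_t$ leading into a cycle labeled $y_t$, for each $t$. At the end of each traversal of cycle $t<k$, it moves to the path $x_{t+1}$ with some *exit probability*, and otherwise repeats the cycle. All actions have the same effect inside a component. Almost surely, the run settles in the first cycle without a positive exit probability, and its word is in $W$ iff that loop is positive.

Fix $m\ge2$ and give each exit a threshold in $\{1,\dots,m+1\}$. At *level* $j\in\{1,\dots,m\}$, exits with threshold at most $j$ have arbitrary probabilities in $(0,1)$, and the others have probability zero. Depending on the patterns present, we obtain these components.

| Component | Pattern | Thresholds | Accepted at level $j$ iff |
|---|---|---|---|
| $\mathrm{Down}(i)$ | $(+,-)$ | $i+1$ | $j\le i$ |
| $\mathrm{Up}(i)$ | $(-,+)$ | $i$ | $j\ge i$ |
| $\mathrm{Only}(i)$ | $(-,+,-)$ | $i,\ i+1$ | $j=i$ |
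| $\mathrm{Fail}$ | $(-)$ | none | never |

By Lemma 1, Fail and one of Down and Up are available when $r=1$. Both Down and Up are available when $r\ge2$, and Only is available when $r=\infty$.

Our MDPs have $m$ actions. At $s_0$, action $i$ enters fresh components with fixed probabilities, and $s_0$ is never revisited. Let $X_j$ be the set of transition functions at level $j$. Then $X_j\subseteq\overline{X_{j+1}}$. The satisfaction probability of action $i$ is a constant $F(i,j)$ on $X_j$. A policy whose first action has distribution $p$ has value $\sum_ip_iF(i,j)$ there.

Lemma 6 now has two consequences for every learner. First, by averaging the loss of $\mu$ over the levels, the learner's worst-case loss is at least
$$\frac1m\sum_jF(j,j)-\max_i\frac1m\sum_jF(i,j). \tag{4}$$
Second, suppose that each policy is $\varepsilon$-optimal at no more than $t$ levels. Then at some level the $\varepsilon$-optimal policies have $\mu$-probability at most $t/m$, so
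$$\inf_{P,\sigma}\Pr[\pi\text{ is }\varepsilon\text{-optimal}]\le t/m. \tag{5}$$

### 5.3 Proofs of the Main Theorems

*Proof of Theorem 1.* Theorem 3 gives the upper bound and settles the case $\kappa(\phi)=0$. If $r=\infty$, let action $i$ enter $\mathrm{Only}(i)$. Then (4) equals $1-1/m$, which tends to $1$.

Let $r\in\{1,2\}$, put $c=e^{-1/r}$, and take $m$ even. If $r=1$, assign to action $i$ the available one of $\mathrm{Down}(i)$ and $\mathrm{Up}(i)$. If $r=2$, assign $\mathrm{Down}(i)$ for $i\le m/2$ and $\mathrm{Up}(i)$ otherwise. The assigned component accepts at level $i$. Let $k_i$ be the number of levels at which it accepts. Each value in $\{1,\dots,m/r\}$ occurs exactly $r$ times among the $k_i$.

Action $i$ enters its component with probability
$$u_i=\min\Big(1,\frac{cm}{rk_i}\Big),$$
and enters Fail otherwise. Every row of $F$ has average $u_ik_i/m\le c/r$. The average of the diagonal is a Riemann sum:
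$$\frac1m\sum_iu_i=\frac rm\sum_{k=1}^{m/r}\min\Big(1,\frac{c}{rk/m}\Big)\ \longrightarrow\ \int_0^1\min(1,c/t)\,dt=c+\frac cr.$$
Letting $m\to\infty$ in (4) gives $\operatorname{loss}(\phi)\ge c$. ∎

*Proof of Theorem 2.* For 1, Theorem 3 gives the "if" direction. Conversely, $\operatorname{conf}_\varepsilon(\phi)=1$ implies $\operatorname{loss}(\phi)\le\varepsilon$, so Theorem 1 applies.

For 2, the lower bound is Lemma 5. For the upper bound, take $u_1,\dots,u_m$ evenly spaced in $[\sqrt\varepsilon,1]$, including both endpoints. Order them decreasingly if Down is available and increasingly if Up is available. Action $i$ enters $\mathrm{Down}(i)$ or $\mathrm{Up}(i)$, respectively, with probability $u_i$, and enters Fail otherwise. In both cases
$$F(i,j)=u_i\,\mathbf 1[u_i\le u_j],$$
and the optimal value at level $j$ is $u_j$.

Suppose that a policy is $\varepsilon$-optimal at two levels with optimal values $v<v'$. Let $q$ be the probability that its first action $i$ has $u_i\le v$. Then
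$$v-\varepsilon\le qv,\qquad v'-\varepsilon\le qv+(1-q)v'.$$
The first inequality gives $q\ge1-\sqrt\varepsilon$. The second then gives $v'-v\le\varepsilon/(1-\sqrt\varepsilon)$. The spacing of the values is $(1-\sqrt\varepsilon)/(m-1)$, so a policy is $\varepsilon$-optimal at no more than
$$1+\frac{(m-1)\varepsilon}{(1-\sqrt\varepsilon)^2}$$
levels. Apply (5) and let $m\to\infty$.

For 3, let action $i$ enter $\mathrm{Down}(i)$ or $\mathrm{Up}(i)$ with equal probability. Then $F(i,j)=\frac12+\frac12\mathbf 1[i=j]$. A policy is $\varepsilon$-optimal at level $j$ only if its first action is $j$ with probability at least $1-2\varepsilon$. This can hold at no more than $1/(1-2\varepsilon)$ levels. Again apply (5) and let $m\to\infty$. ∎

## 6 PAC-MDP Algorithms and Robustness

A PAC-MDP algorithm [1, Definition 2] outputs a policy in every iteration. Given $\varepsilon,p>0$, there must be a bound $N_0$, independent of $P$, such that with probability at least $1-p$ at most $N_0$ of these policies fail to be $\varepsilon$-optimal. We also allow its iterations to pose queries, under the conventions of Definition 3.

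**Theorem 4.** Let $\phi$ be a non-finitary ω-regular specification.

1. There is no PAC-MDP algorithm for $\phi$, even with queries.
2. There is no optimality preserving sampling-based reduction from $\phi$ to discounted rewards or discounted reward machines.
3. There is no robust sampling-based reduction from $\phi$ whose target is always a robust specification with an optimal policy.

Parts 2 and 3 allow resets and unboundedly many steps per transition.

In part 3, the value of a policy for the target is assumed to depend only on its distribution of runs. As in [1], the target is *robust* if, for each MDP and each $\varepsilon'>0$, the optimal policies of all sufficiently close MDPs are $\varepsilon'$-optimal in it.

*Proof.* For 1, run the algorithm for $t\ge N_0$ iterations and return one of its outputs uniformly at random. This is a learner with success probability at least $(1-p)(1-N_0/t)$. Letting $t\to\infty$ and then $p\to0$ gives $\operatorname{conf}_\varepsilon(\phi)=1$ for all $\varepsilon>0$, contrary to Theorem 2.

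For 2, such a reduction gives a learner with loss zero on every skeleton, contrary to Theorem 1.

For 3, use Section 5.2 with $m=2$. If Down is available, let action $i$ enter $\mathrm{Down}(i)$ with probability $u_i$, where $(u_1,u_2)=(1,\frac12)$. Otherwise use $\mathrm{Up}(i)$ with $(u_1,u_2)=(\frac12,1)$. The remaining probability goes to Fail. The losses of any policy at the two levels sum to $1/2$.

Choose $P\in X_1$ and $P_n\in X_2$ with $P_n\to P$. Along a subsequence, $\bar{\mathcal M}_{P_n}$ converges. By (C), the limit agrees with $\bar{\mathcal M}_P$ at reachable states, so it gives every policy the same value. Take $\varepsilon'$ from robustness of the reduction at $P$ with $\varepsilon=1/5$. For large $n$, robustness of the target makes an optimal policy $\bar\pi$ of $\bar{\mathcal M}_{P_n}$ an $\varepsilon'$-optimal policy of $\bar{\mathcal M}_P$. Then $f(\bar\pi)$ has loss $0$ at level 2 and at most $1/5$ at level 1, a contradiction. ∎

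Parts 1, 2 and 3 extend Theorems 9, 1 and 8 of [1], respectively. Part 2 also gives negative answers to Open Problem 3 and to the discounted part of Open Problem 2. The hypothesis cannot be weakened, since the proof of Theorem 3 gives a robust reduction for every finitary specification.

## 7 Concluding Remarks

The impossibility of learning temporal specifications persists when samples are unlimited and every simulated discounted task is solved exactly. Such solutions can compare arbitrarily small probabilities, but they cannot certify that a probability is zero. The cost of this limitation takes exactly four values on ω-regular specifications, and one step-wise reduction with resets attains it.

Our constants are worst cases over all finite skeletons, and the hard instances use a growing number of actions. It remains to determine the least loss for a given number of states and actions, and for step-wise reductions that cannot reset.
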